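# Smooth Finite-Memory Filters Learn Only the Recent Past of a Trajectory: A Sharp Bound for Non-Linearizable Area-Preserving Anosov Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ollivier showed that the extended Kalman filter with fading memory is an online natural gradient whose parameter is a whole trajectory of the system. His theorem identifies one point of this trajectory, the current one. We ask how much of the rest can be right, for this or any other smooth recursive algorithm.

We answer this for smooth area-preserving Anosov maps of the two-torus, with Lyapunov exponent $\lambda$, observed with bounded noise of size $\sigma\to0$. Suppose the map is not smoothly conjugate to a linear one. Take any smooth filter that stores $N$ bounded real numbers and tracks the current state within $O(\sigma)$. With probability tending to $1$, the trajectory through its estimate follows the true one for at most $(N-1+o(1))\ln(1/\sigma)/\lambda$ steps into the past. The constant $N-1$ is attained for every $N\ge2$. For the extended Kalman filter the constant is at most $2$, whatever the process noise. On long records, the mean squared residual of all these trajectories stays above a constant independent of $\sigma$. In contrast, if the map is smoothly conjugate to a linear one, two numbers suffice to fit the entire past.

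The proof rests on a new rigidity property: in the non-linearizable case, almost no unstable leaf belongs to any given finite-dimensional smooth family of curves.

---

**Overview.** Consider an invertible system $s_t=f(s_{t-1})$ with noisy observations $y_t$. Ollivier [Oll19] treats the trajectory $(s_t)$ as the unknown parameter of a statistical model, and applies the online natural gradient to the log-likelihood. At time $t$, a trajectory is encoded by its current state. He proves that this state is the extended Kalman estimate $\hat s_t$, for process noise proportional to the covariance.

The parameter returned by this descent is therefore the sequence
$$f^{-t}(\hat s_t),\ \dots,\ f^{-1}(\hat s_t),\ \hat s_t .$$
For a linear Gaussian system without process noise, this is exactly the least-squares trajectory. One would like to extend this to nonlinear systems, at least approximately and for small noise. The obstacle identified in [Oll19] is that an online algorithm must move old information to the new estimate, using a chart or a covariant derivative. This suggests looking for a better chart, a better covariant derivative, or a few more stored tensors.

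We determine how much such improvements can achieve, in the standard class of chaotic systems given by area-preserving Anosov maps of the torus. Call *horizon* the number of past steps over which the returned trajectory stays near the true one, and let
$$T_\sigma=\frac{\ln(1/\sigma)}{\lambda}.$$
Among smooth filters that track the current state, the following holds as $\sigma\to0$.

- If $f$ is linear in some smooth coordinates, a filter with memory $2$ fits the whole past.
- Otherwise, the best horizon with memory $N$ is $(N-1+o(1))\,T_\sigma$ (Theorems 4 and 5). The extended Kalman filter reaches at most $(2+o(1))\,T_\sigma$. This is only twice the horizon of the trajectory through the last raw observation.

The reason is geometric. Fitting a long past forces $\hat s_t$ to lie extremely close to the unstable leaf of $s_t$. Tracking forces $\hat s_t$ to react to the noise. So the filter must slide its estimate along the leaf, and its memory must encode the Taylor expansion of that leaf. Theorem 6 shows that no smooth encoding of this expansion can save even one number.

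**Example: a perturbed cat map.** For small $\epsilon\ne0$, the lower bounds apply to
$$f(x_1,x_2)=(2x_1+x_2+\epsilon\sin2\pi x_1,\ \ x_1+x_2+\epsilon\sin 2\pi x_1)\pmod 1 .$$
Indeed, at the fixed point $0$ there is no quadratic term, and the cubic term is a nonzero multiple of $x_1^3\,(1,1)$. In suitable eigencoordinates $(x,b)$ we have $x_1=x+b$, and $(1,1)$ is not an eigenvector. So the resonant monomial $x^2b$ occurs in the unstable component, which rules out smooth linearization.

**Is the filter losing track of the state?** No: the current error remains $O(\sigma)$ at all times. Our bounds concern the use of one current state to encode a trajectory. They do not apply to smoothers that store one estimate per time step. Smoothness also matters. A filter allowed to slide along the exact unstable leaves would escape the bounds, but these leaves depend on infinitely many iterates of $f$ and do not vary smoothly.

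**Related work.** The question comes from [Oll19]. The Kalman filter is interpreted as a Newton method on past trajectories in [HRW12]. Local convergence of the extended filter is studied in [Kre02], and the role of the connection in [GGM25]; both concern the current state. Lalley [Lal99] recovers hyperbolic orbits from bounded noise using the whole record. Classical nonexistence results for finite-dimensional filters, such as [HMS83], exclude the exact computation of posterior statistics. Here we ask only for a rough fit, and obtain the exact dependence on memory.

The alignment of the Kalman covariance with the unstable direction is known from data assimilation [TP11], and quadratic corrections are proposed in [PT15]. The filters of Section 5 continue this idea to all orders.

On the dynamical side, Anosov [Ano67] found a periodic obstruction to smoothness of the unstable direction. Hurder and Katok [HK90] proved that it vanishes only for linearizable maps. Our Theorem 6 extends this non-smoothness to all orders: no derivative of the leaves is a smooth function of the lower ones. Its proof borrows nonstationary normal forms [GK98], and the method of rescaling a smooth relation into a polynomial one, used for "templates" in [TZ23, EPZ23, Lec25]. In particular, [EPZ23] gives a dichotomy for smoothness of a single template as a function of position. We need to exclude relations among all the derivatives, including those given by singular parameterizations. For the latter we use a flatness argument going back to Morse [Mor39].

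**Notation conventions.** Smooth means $C^\infty$. Let $M=\mathbb R^2/\mathbb Z^2$, with flat distance $d$. Differences of nearby points are vectors of $\mathbb R^2$. Throughout, $f$ is a smooth area-preserving Anosov diffeomorphism of $M$, and $\lambda>0$ is its Lyapunov exponent for the area. It is *linearizable* if it is smoothly conjugate to a linear automorphism.

The stable and unstable leaves are $W^s(s)$ and $W^u(s)$. The signed distance to the local unstable leaf of $s$ is $D_s$. Constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line. The classical facts (A1)–(A4) that we use are stated in the Appendix.

## 1. Recursive Filters and Their Trajectories

The initial state $s_0$ is uniform on $M$, and
$$s_t=f(s_{t-1}),\qquad y_t=s_t+\sigma\xi_t .$$
The $\xi_t$, $t\geq 0$, are i.i.d. and independent of $s_0$, with a bounded density supported in the unit disc.

**Definition 1 (Smooth filter).** A *smooth filter with memory $N$* is a recursion
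$$z_0=\iota(y_0),\qquad z_t=G_t(z_{t-1},y_t),\qquad \hat s_t=\pi(z_t)$$
on an $N$-dimensional manifold $Z$, with maps independent of $\sigma$. Here $\iota$ is measurable, $\pi$ and the $G_t$ are smooth, and the family $(G_t)$ is relatively compact for smooth convergence on compact sets.

The filter *tracks* if there are $C,\sigma_0>0$ and a compact set $Z_0\subset Z$ with the following property. For every trajectory, every $\sigma\le\sigma_0$, every $t$, and all data with $d(y_j,s_j)\le\sigma$ for $j\le t$, we have $z_t\in Z_0$ and $d(\hat s_t,s_t)\le C\sigma$.

The filter need not forget its initialization, and may depend on $f$ in any way.

**Definition 2 (Extended Kalman filter).** Take observation covariance $\sigma^2\mathrm{Id}$ and divide all covariances by $\sigma^2$. Start from $\hat s_0=y_0$, $P_0=\mathrm{Id}$. With $F_t=Df(\hat s_t)$, set
$$P_t^-=F_{t-1}P_{t-1}F_{t-1}^\top+Q_t,\qquad K_t=P_t=P_t^-(\mathrm{Id}+P_t^-)^{-1},$$
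$$\hat s_t=f(\hat s_{t-1})+K_t\big(y_t-f(\hat s_{t-1})\big).$$
A *tuning* is any choice of positive semidefinite matrices $Q_t$, depending measurably on $y_0,\dots,y_{t-1}$ and possibly on $\sigma$.

The natural gradient of [Oll19] is the tuning $Q_t=\alpha_tF_{t-1}P_{t-1}F_{t-1}^\top$, where $\alpha_t\ge0$ sets the learning rate.

**Definition 3 (Horizon and loss).** Fix a tolerance $\delta>0$, small enough for (A2). The *horizon* and the *loss* at time $t$ are
$$H_t=\max\{\ell\le t:\ d(f^{-j}\hat s_t,s_{t-j})\le\delta\text{ for }0\le j\le\ell\},$$
$$L_t=\frac1{t+1}\sum_{j=0}^t d(f^{-j}\hat s_t,y_{t-j})^2 .$$

Up to normalization, $L_t$ is the Gaussian negative log-likelihood that the natural gradient seeks to minimize. The true trajectory has loss at most $\sigma^2$.

## 2. Statement of the Results

**Theorem 4 (Limits of recursive trajectory learning).** *Assume that $f$ is not linearizable. Consider either*

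1. *a tracking smooth filter with memory $N$, and set $k=N-1$; or*
2. *the extended Kalman filter with any tuning, and set $k=2$.*

*Then for every $\varepsilon>0$,*
$$\lim_{\sigma\to0}\ \sup_{t}\ \Pr\big(H_t\ge(k+\varepsilon)T_\sigma\big)=0 .$$
*Moreover, there are $c_1,C_1>0$, depending only on $f,\delta,k$, such that*
$$\lim_{\sigma\to0}\ \sup_{t\ge C_1T_\sigma}\ \Pr(L_t\le c_1)=0 .$$
*In the second case the limits are uniform over tunings.*

**Theorem 5 (Sharpness).** *For every $f$ and every $N\ge2$, there is a tracking smooth filter with memory $N$ such that, for every $\varepsilon>0$,*
$$\lim_{\sigma\to0}\ \limsup_{t\to\infty}\ \Pr\big(H_t\le(N-1-\varepsilon)T_\sigma\big)=0 .$$
*If $f$ is linearizable, there is a tracking smooth filter with memory $2$ for which $H_t=t$ and $L_t\le C\sigma^2$, for all $t$ and all small $\sigma$.*

To state the geometric result, let $J^k$ be the manifold of $k$-jets of unparameterized curves in $M$. A jet consists of a point, a tangent line, and $k-1$ further derivatives, so $\dim J^k=k+2$. Let $j^k(s)$ be the jet of $W^u(s)$ at $s$.

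**Theorem 6 (Unstable jets cannot be compressed).** *Assume that $f$ is not linearizable. Let $k\ge1$, let $Z$ be a manifold of dimension at most $k+1$, and let $\Gamma\colon Z\to J^k$ be smooth. Then*
$$\{s\in M:\ j^k(s)\in\Gamma(Z)\}$$
*has zero area.*

The unstable jets form a topological surface in $J^k$. Nevertheless, covering a positive proportion of them smoothly takes all $k+2$ parameters. No rank assumption is made on $\Gamma$.

## 3. Proof of Theorem 6

We first exclude a smooth relation among the derivatives of the leaves near one periodic point. Rescaling then spreads this to all points and all scales.

By (A4), $f$ has a periodic point $o$ with twist. In this section we replace $f$ by an iterate, which does not change the leaves. We may thus assume that $f$ fixes $o$ and preserves the orientations of both foliations, and that $\rho_s:=\|Df|_{E^s(s)}\|\le1/2$. Write $\rho_s^{(n)}=\rho_s\rho_{fs}\cdots\rho_{f^{n-1}s}$.

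### 3.1 Normal Coordinates on Jets

Let $w_s\colon\mathbb R\to W^s(s)$ be the parameterization in (A3). Along this leaf use the coordinates $(x,b)\mapsto w_s(b)+x\,n_s(b)$, where $n_s\perp w_s'$ and $\det(n_s,w_s')=1$. A curve transverse to the leaf is locally a graph $b=q_0+q_1x+q_2x^2+\cdots$. This identifies the $k$-jets of such curves with $\mathbb R^{k+1}$.

In these coordinates $f=(X,B)$, with $X(0,b)=0$ and $B(0,b)=\rho_sb$. Area preservation gives $\partial_xX(0,b)=1/\rho_s$. For $i\geq1$, adding $hx^i$ to a graph changes $B$ along it by $\rho_shx^i+O(x^{i+1})$, and $X$ by $O(x^{i+1})$. So the map $T_s$ induced on jets has the form
$$q_0\mapsto\rho_sq_0,\qquad q_i\mapsto\rho_s^{\,i+1}q_i+(\text{a smooth function of }q_0,\dots,q_{i-1}).$$

Give the coordinate of index $i$ the *weight* $i+1$, and let $\Delta_\rho$ multiply it by $\rho^{i+1}$.

**Lemma 7.** *There are coordinates $p_0=q_0$ and $p_i=q_i+(\text{a smooth function of }q_0,\dots,q_{i-1})$, depending continuously on $s$ in the smooth topology, with the following properties. The jet $j^k(s)$ is the origin, and component $i$ of $T_s$ is a homogeneous polynomial of weight $i+1$. Moreover, the $n$-step map satisfies*
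$$T^n_s=\Delta_{\rho_s^{(n)}}\circ R_s^{(n)},\tag{1}$$
*where the polynomial maps $R_s^{(n)}$ and their inverses have coefficients $O(n^C)$, uniformly in $s$.*

*Proof.* First, homogeneity implies (1). Indeed, $T_s=\Delta_{\rho_s}\circ R_s$, where $R_s$ commutes with dilations. The maps $R_s$ act on polynomials of bounded weight by bounded unitriangular matrices, in a fixed monomial basis. Products of such matrices, and their inverses, grow polynomially.

Translate the coordinates so that $j^k(s)=0$. Then $T_s(0)=0$. Suppose that $\bar p=(p_0,\dots,p_{i-1})$ has been constructed, and let $\bar T_s$ be the map on these coordinates. The next component is $\rho_s^{i+1}q_i+\beta_s(\bar p)$. Setting $p_i=q_i+g_s(\bar p)$ replaces $\beta_s$ by
$$\beta_s+g_{fs}\circ\bar T_s-\rho_s^{i+1}g_s.\tag{2}$$
Split $\beta_s=\beta_s^<+\beta_s^=+\beta_s^>$ into its Taylor terms of weight less than $i+1$, those of weight $i+1$, and the remainder. Take
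$$g_s=\sum_{n\ge0}\big(\rho_s^{(n+1)}\big)^{-i-1}\beta^>_{f^ns}\circ\bar T_s^n\;-\;\sum_{n\ge1}\big(\rho^{(n-1)}_{f^{1-n}s}\big)^{i+1}\beta^<_{f^{-n}s}\circ\big(\bar T^n_{f^{-n}s}\big)^{-1}.$$
The function $\beta^>$ is a finite sum of monomials of weight at least $i+2$ times smooth functions. The polynomial $\beta^<$ has weight at most $i$. By (1) for $\bar T$, the $n$-th terms of both series are therefore $O(2^{-n}n^C)$ in each $C^m$ norm on each compact set. So $g_s$ is smooth and continuous in $s$, and $g_s(0)=0$. Both series telescope in (2), leaving $\beta_s^=$. ∎

Let $U_s(b)\in\mathbb R^{k+1}$ be the jet $j^k(w_s(b))$, written in the normal coordinates at $s$. It is continuous in $(s,b)$, and its coordinate $p_0$ is $b$. A bar will now denote omission of the last coordinate.

Fix $s$, and abbreviate $\rho_n=\rho^{(n)}_{f^{-n}s}$ and $R_n=R^{(n)}_{f^{-n}s}$. Invariance of the unstable foliation gives $U_s(\rho_nb)=\Delta_{\rho_n}R_nU_{f^{-n}s}(b)$. Let $\Psi$ be smooth near $0$, and let $\Psi^\le$ be the sum of its Taylor terms of weight at most $k+1$. Taylor's formula yields, for $|b|\le1$ and large $n$,
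$$\Psi\big(U_s(\rho_nb)\big)=\big(\Psi^\le\circ\Delta_{\rho_n}\circ R_n\big)\big(U_{f^{-n}s}(b)\big)+O(\rho_n^{k+2}n^C).\tag{3}$$
This is uniform in $s$, and in $\Psi$ bounded in $C^{k+2}$ on a fixed neighborhood of $0$.

### 3.2 Twist Excludes Relations Between Derivatives

**Lemma 8.** *For $k\ge1$, there is no smooth function $\Phi$ such that $p_k=\Phi(\bar p)$ holds at $U_o(b)$ for all $b$ near $0$.*

*Proof.* Such a relation says that, along $W^s(o)$, the unstable $k$-jet is a smooth function of the unstable $(k-1)$-jet. This does not depend on coordinates. So we may use those of (A4), in which
$$f(x,b)=\big(xe^{A(xb)},\,be^{-A(xb)}\big),\qquad \mu:=e^{A(0)}>1,\qquad A'(0)\ne0 .$$
The unstable leaf of $o$ is $\{b=0\}$, and $I=xb$ is invariant.

Fix a small $b_0>0$. The unstable leaf through $(0,b_0)$ is locally parameterized by $I$, say $b=b_0e^{E(I)}$ with $E(0)=0$. Its $n$-th image is
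$$b=b_ne^{E_n(I)},\qquad b_n=\mu^{-n}b_0,\qquad E_n=E-n\big(A-A(0)\big).$$
On this curve $I=b_nx\,e^{E_n(I)}$ and $b=I/x$. By Lagrange inversion, the Taylor coefficients of $b$ as a function of $x$ are
$$q_i(n)=\frac{b_n^{\,i+1}}{i+1}\,[I^i]\,e^{(i+1)E_n(I)},$$
where $[I^i]$ extracts a Taylor coefficient. Since $A'(0)\neq0$, this equals $\mu^{-n(i+1)}$ times a polynomial in $n$ of degree exactly $i$.

Suppose $q_k(n)=\Phi(q_0(n),\dots,q_{k-1}(n))$ for large $n$. Expand $\Phi$ up to weight $k+1$, with error $O(\mu^{-n(k+2)}n^C)$. Asymptotic expansions in the sequences $n^a\mu^{-nm}$ are unique. So $q_k(n)$ is a linear combination of the monomials $q_{i_1}(n)\cdots q_{i_r}(n)$ of weight $k+1$ with all indices less than $k$.

Each such monomial has $r\ge2$ factors. Its polynomial part thus has degree $i_1+\dots+i_r=k+1-r\le k-1$. That of $q_k(n)$ has degree $k$, a contradiction. ∎

**Lemma 9.** *For every $s$ and every open interval $I\neq\emptyset$, no nonzero polynomial vanishes on $U_s(I)$.*

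*Proof.* We use induction on $k$, the case $k=0$ being clear. Fix $s$. Among the nonzero polynomials that vanish on $U_s(I)$ for some $I$, take one of least degree in $p_k$. This degree is positive by the induction hypothesis. By minimality, the derivative in $p_k$ does not vanish identically on $U_s(I)$. By the implicit function theorem, the unstable $k$-jet is then a smooth function of the $(k-1)$-jet along some stable arc.

By (A1), this arc contains a point $s'\in W^u(o)$. In the normal coordinates at $s'$, a smooth function $\Psi=p_k-\Phi(\bar p)$ vanishes at $U_{s'}(b)$ for small $b$. Apply (3) at $s'$ and divide by $\rho_n^{k+1}$. This gives polynomials $\Phi_n$ of weight at most $k+1$ such that
$$\big(U_{f^{-n}s'}(b)\big)_k=\Phi_n\big(\bar U_{f^{-n}s'}(b)\big)+o(1)\qquad\text{uniformly for }|b|\le1 .$$

Now $f^{-n}s'\to o$. If the $\Phi_n$ were unbounded, a limit of $\Phi_n/\|\Phi_n\|$ would vanish on $\bar U_o([-1,1])$, contrary to the induction hypothesis. So a subsequence of $\Phi_n$ converges, and its limit contradicts Lemma 8. ∎

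The next lemma makes this quantitative, for smooth functions.

**Lemma 10 (Non-concentration).** *Let $\Psi$ be smooth near $U_s(b_*)$, with nonzero differential at that point. There are an open interval $I\ni b_*$ and $C,\gamma>0$ such that, for all $\eta>0$,*
$$\mathrm{Leb}\{b\in I:\ |\Psi(U_s(b))|\le\eta\}\le C\eta^\gamma .$$

*Proof.* By Lemma 9 and compactness, there is $\kappa>0$ with the following property. For every $s'\in M$ and every polynomial $\Theta$ of norm $1$ and weight at most $k+1$, we have $|\Theta\circ U_{s'}|\ge\kappa$ on some subinterval of $[-1,1]$ of length $\kappa$.

For $b_1$ near $b_*$, write $\Psi$ in the normal coordinates at $s'=w_s(b_1)$. These expressions are uniformly smooth near $0$, and their differentials at $0$ are bounded below. Linear terms have weight at most $k+1$, so $\|\Psi^\le\|\ge c$. With $\rho_n$ and $R_n$ taken at $s'$, it follows that
$$\|\Psi^\le\circ\Delta_{\rho_n}\circ R_n\|\ge c\,\rho_n^{k+1}n^{-C}.$$
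Since $\rho_n\le2^{-n}$, this dominates the error in (3). Hence, for $n\ge n_0$ independent of $b_1$, we have $|\Psi\circ U_{s'}|\ge\rho_n^{k+2}$ on a subinterval of $[-\rho_n,\rho_n]$ of length $\kappa\rho_n$.

The ratios $\rho_{n+1}/\rho_n$ are bounded below, and the parameter changes $w_{s'}^{-1}\circ w_s$ are uniformly bi-Lipschitz. So there are a short interval $I\ni b_*$ and an integer $\nu\geq2$ as follows. Whenever a subinterval of $I$ of length $r$ is cut into $\nu$ equal parts, we have $|\Psi\circ U_s|>(r/\nu)^{k+2}$ on one of them.

Iterating $m$ times, the subset of $I$ where $|\Psi\circ U_s|\le(|I|\nu^{-m})^{k+2}$ has measure at most $|I|(1-1/\nu)^m$. ∎

### 3.3 From Relations to Parameterizations

*Proof of Theorem 6.* The set in the statement is $\sigma$-compact. Suppose it has positive area. By Sard's theorem, we may restrict $\Gamma$ to the open set where its base point map $Z\to M$ is a submersion. By absolute continuity (A1), the set then meets some short stable arc in positive length.

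The preimage of this arc in $Z$ is a submanifold of dimension at most $k$. Keep its open part where the jets are transverse to the arc. We obtain a point $s$ and a smooth map $\Gamma\colon Z'\to\mathbb R^{k+1}$, with $\dim Z'\le k$, such that $U_s(b)\in\Gamma(Z')$ for a set of $b$ of positive measure.

Among all such maps, take one for which $m=\dim Z'$ is least. Then $m\ge1$, since $U_s$ is injective. On a bounded set of $b$ of positive measure, choose measurably $z(b)$ with $\Gamma(z(b))=U_s(b)$. Let $\omega$ be the image of Lebesgue measure under $b\mapsto z(b)$. By minimality, $\omega$ gives zero mass to every hypersurface of $Z'$.

Consequently, any smooth function $g$ on a chart of $Z'$ vanishes to infinite order at $\omega$-almost all of its zeros. Indeed, its zeros of finite order lie in the countably many hypersurfaces $\{\partial^\alpha g=0,\ d\,\partial^\alpha g\ne0\}$.

Choose $r$ such that $\{\operatorname{rank}D\Gamma=r\}$ has positive mass. This set is covered by countably many charts $(u,v)\in\mathbb R^r\times\mathbb R^{m-r}$ in which, after permuting the components of $\Gamma$,
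$$\Gamma(u,v)=(u,\Lambda(u,v)).$$
In such a chart, the rank is $r$ exactly where $\partial_v\Lambda=0$. Also, every finite measure on $\mathbb R^m$ has positive lower $m$-dimensional density at almost all of its points [Mat95, Ch. 2]. So there is a point $z_*=z(b_*)=(u_*,v_*)$ at which $\partial_v\Lambda$ vanishes to infinite order, and such that
$$\omega\big(B(z_*,\varepsilon)\big)\ge c\,\varepsilon^m\quad\text{for small }\varepsilon .$$

Since $r\le k$, the map $\Lambda$ has at least one component. Set $\Psi(u,u')=u'_1-\Lambda_1(u,v_*)$. Its differential is nonzero. For every $a$, we have $|\Psi\circ\Gamma|\le C_a\varepsilon^a$ on $B(z_*,\varepsilon)$. If $z(b)$ lies in this ball, then $b$ is close to $b_*$, because $b$ is a coordinate of $\Gamma(z(b))$. Lemma 10 therefore gives
$$c\,\varepsilon^m\le C(C_a\varepsilon^a)^\gamma .$$
This fails for $a>m/\gamma$ and small $\varepsilon$. ∎

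## 4. Proof of Theorem 4

### 4.1 The Extended Kalman Filter Tracks

We first check that no tuning can lose the state or switch off the gain. We use the description of hyperbolicity by quadratic forms [Lew80].

**Lemma 11.** *There are $C,c,\sigma_0>0$, depending only on $f$, such that for every tuning, every $\sigma\le\sigma_0$ and every $t\geq1$,*
$$d(\hat s_t,s_t)\le C\sigma,\qquad c\le\|K_t\|\le1 .$$

*Proof.* The cocycle $Df^\top$ is hyperbolic. Let $\mathcal B_x(\ell)$ be a large multiple of $|\ell^+|^2-|\ell^-|^2$, where $\ell^\pm$ are its expanded and contracted components, measured in adapted norms. Then $\mathcal B_x(Df(x)^\top\ell)-\mathcal B_{f(x)}(\ell)\ge3|\ell|^2$. By continuity, there is $\varepsilon_0>0$ such that $d(f(x),x')\le\varepsilon_0$ implies
$$\mathcal B_x\big(Df(x)^\top(\ell-v)\big)-\mathcal B_{x'}(\ell)\ge|\ell|^2-C|v|^2\qquad\text{for all }\ell,v.\tag{4}$$

Suppose $d(f(\hat s_{j-1}),\hat s_j)\le\varepsilon_0$ for $j\le t$. Given $\ell_t$, define $\ell_{j-1}=F_{j-1}^\top(\mathrm{Id}-K_j)\ell_j$. The identity $P_j=(\mathrm{Id}-K_j)P_j^-(\mathrm{Id}-K_j)+K_j^2$, together with $Q_j\ge0$, gives
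$$|\ell_0|^2+\sum_{j=1}^t|K_j\ell_j|^2\le\ell_t^\top P_t\ell_t .$$
Summing (4) with $v=K_j\ell_j$, we get
$$\sum_{j=0}^t|\ell_j|^2+\mathcal B_{\hat s_t}(\ell_t)\le C\,\ell_t^\top P_t\ell_t .$$
A unit vector $\ell_t$ with $\mathcal B_{\hat s_t}(\ell_t)\ge0$ shows that $\|K_t\|=\|P_t\|\ge c$.

Let $S_i=\sum_{j\le i}|\ell_j|^2$. Since $P_i\le\mathrm{Id}$, the same inequality at time $i\le t$ gives $S_i\le C|\ell_i|^2=C(S_i-S_{i-1})$. Hence $|\ell_j|\le C\theta^{t-j}|\ell_t|$. By duality, products of consecutive matrices $(\mathrm{Id}-K_j)F_{j-1}$ decay exponentially.

The error $e_j=\hat s_j-s_j$ satisfies
$$e_j=(\mathrm{Id}-K_j)F_{j-1}e_{j-1}+O(|e_{j-1}|^2+\sigma).$$
So $|e_t|\le C_2(\sigma+\max_{j<t}|e_j|^2)$, with $C_2\geq1$ depending only on $f$.

We conclude by induction on $t$. If $|e_j|\le2C_2\sigma$ for $j<t$, then all corrections up to time $t$ are $O(\sigma)\le\varepsilon_0$. The estimate above applies and gives $|e_t|\le2C_2\sigma$ for small $\sigma$. ∎

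### 4.2 The Estimate Does Not Concentrate on a Leaf

Exact data give $\hat s_t=s_t$, so $\pi$ is onto for a tracking filter. Hence $N\ge2$ and $k\ge1$.

**Proposition 12.** *In either case of Theorem 4, let $\sigma_n\to0$ and $t_n\to\infty$. In the second case the tuning may depend on $n$. There is a subsequence along which the following holds. For almost every $s$, there are $r,C,n_0$ such that*
$$\Pr\big(|D_x(\hat s_{t_n})|\le\eta\ \big|\ s_{t_n}=s\big)\le C\,\eta^{1/k}/\sigma_n$$
*for all $n\ge n_0$, all $\eta\le1$, and all $x$ with $d(x,s)\le r$.*

*Proof.* Fix an integer $m$, chosen below. Condition on $s_{t_n}=s$ and on the noise up to time $t_n-m$. Then $\hat s_{t_n}=\varphi(\sigma_n\xi)$, where $\xi\in\mathbb R^{2m}$ collects the last $m$ noises and $\varphi$ is smooth near $0$.

Call *limit map at $s$* any smooth limit of such maps $\varphi$ as $n\to\infty$, along further subsequences and with arbitrary past noises. We will see that these maps form a relatively compact family. We claim that for almost every $s$, every limit map satisfies $\varphi(0)=s$ and
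$$\partial_a^{\,i}(D_s\circ\varphi)(0)\ne0\quad\text{for some coordinate }a\text{ and some }1\le i\le k.\tag{5}$$

*The extended Kalman filter.* Take $m=1$. The maps $\varphi$ are affine. By Lemma 11 they are relatively compact, with limits $v\mapsto s+Kv$ where $K\ne0$. So some coordinate axis is sent to a straight line through $s$. If (5) fails, $j^2(s)$ is the jet of this line. The $2$-jets of lines form a manifold of dimension $3$, so by Theorem 6 this happens only on a null set.

*Smooth filters.* Let $\Pi_n\colon Z\times M^m\to M$ give the estimate at time $t_n$ from the memory at time $t_n-m$ and the last $m$ observations. Pass to a subsequence, independent of $s$, along which $\Pi_n\to\Pi$ smoothly on compact sets. Write $Y(s)=(f^{1-m}s,\dots,s)$.

The possible memories $z_n$ at time $t_n-m$ lie in $Z_0$, which gives relative compactness. By tracking, any limit $z$ satisfies $\pi(z)=f^{-m}s$. So each limit map has the form
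$$\varphi_z(v)=\Pi\big(z,\,Y(f^m\pi(z))+v\big),$$
and tracking also gives $\varphi_z(0)=s$. Note that $\varphi_z$ depends smoothly on $z$ alone.

Next we show $D\varphi_z(0)\ne0$. Take $s'$ on the local unstable leaf of $s$, at a small distance $\varepsilon$. Feed the filter the data that produced $z_n$, followed by $Y(s')$. These data are within $\sigma_n+C\theta^m\varepsilon$ of the trajectory ending at $s'$. Apply tracking to that trajectory and let $n\to\infty$:
$$d\big(\Pi(z,Y(s')),s'\big)\le C\theta^m\varepsilon .$$
Choose $m$ so that $C\theta^m\le1/2$. Then $\Pi(z,Y(s'))$ is at distance at least $\varepsilon/2$ from $s$, while $|Y(s')-Y(s)|\le C\varepsilon$. Letting $\varepsilon\to0$ proves $D\varphi_z(0)\ne0$.

For each coordinate $a$, let $Z_a$ be the open subset of $Z$ where $\partial_a\varphi_z(0)\ne0$. For $z\in Z_a$, let $\Gamma_a(z)$ be the $k$-jet of the curve traced by $\varphi_z$ along axis $a$. If (5) fails, then $j^k(s)\in\Gamma_a(Z_a)$ for some $a$. Since $\dim Z_a=k+1$, Theorem 6 proves the claim.

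*Conclusion.* Fix $s$ for which the claim holds. Use compactness and the continuity of $x\mapsto D_x$ in the smooth topology. There are $c,r,n_0$ such that, for $n\ge n_0$ and every past, some $a$ and some $1\le i\le k$ satisfy
$$|\partial_a^{\,i}(D_x\circ\varphi)(v)|\ge c\qquad\text{whenever }|v|\le r,\ d(x,s)\le r .$$
If $|g^{(i)}|\ge c$ on an interval, then $\mathrm{Leb}\{|g|\le\eta\}\le C_i(\eta/c)^{1/i}$ [CCW99]. Apply this along coordinate $a$ and integrate over the others. Since $\xi$ has bounded density and bounded support, the conditional probability is at most $C\eta^{1/i}/\sigma_n\le C\eta^{1/k}/\sigma_n$. Finally, average over the past. ∎

### 4.3 Horizon and Loss

If either limit in Theorem 4 fails, the probability stays bounded below along some sequences $\sigma_n\to0$ and $t_n$ (and some tunings). Necessarily $t_n\to\infty$. Pass to the subsequence of Proposition 12.

The state $s_{t_n}$ is uniform. By dominated convergence, it suffices to show that the probability given $s_{t_n}=s$ tends to $0$ for almost every $s$. We drop the index $n$.

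*Horizon.* By (A2), for almost every $s$ and small $\sigma$, the event $H_t\ge(k+\varepsilon)T_\sigma$ implies $|D_s(\hat s_t)|\le\sigma^{k+\varepsilon/2}$. By Proposition 12, this has probability at most $C\sigma^{\varepsilon/(2k)}\to0$.

*Loss.* Fix $\theta$ as in (A2). Call an index $j\le t$ *bad* for a point $x$ if $d(f^{-j}x,f^{-j}s)>\delta$. For $\sigma\le\delta/2$, each bad index of $\hat s_t$ contributes at least $\delta^2/4$ to the sum defining $L_t$. So $L_t\le c_1:=\beta\delta^2/4$ implies that there are at most $\beta(t+1)$ bad indices.

Partition $M$ into finitely many cells of diameter at most $\delta$. Define the *record* of $x$ as its set of bad indices, together with the cell containing $f^{-j}x$ for each bad $j$. For $\beta$ small, depending only on $f,\delta,k$, there are at most $C\theta^{-t/(2k)}$ records with at most $\beta(t+1)$ bad indices.

For each such record that occurs within distance $r$ of $s$, choose a representative $x$ there. The point $\hat s_t$ is within $r$ of $s$ for small $\sigma$. If it has the same record as $x$, their backward orbits stay $2\delta$-close for $t$ steps. Then $|D_x(\hat s_t)|\le C\theta^t$ by (A2). A union bound gives
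$$\Pr(L_t\le c_1\mid s_t=s)\le C\,\theta^{-t/(2k)}\,\theta^{t/k}/\sigma=C\,\theta^{t/(2k)}/\sigma .$$
For $C_1=4k\lambda/\ln(1/\theta)$ and $t\ge C_1T_\sigma$, this is at most $C\sigma$. Theorem 4 is proved. ∎

## 5. Proof of Theorem 5

### 5.1 Filtering with Jets

It suffices to construct a tracking filter with memory $N$ such that
$$|D_{s_t}(\hat s_t)|\le C\sigma^{N-1}\qquad\text{for all }t\ge t_0(\sigma).\tag{6}$$
The horizon bound then follows from (A2), since $s_t$ is uniform. For $N=2$, take $z_t=\hat s_t=y_t$.

For $N\ge3$, set $k=N-2$ and $Z=J^k$, and let $\pi$ be the base point. A jet $z$ at a point $p$, with unit tangent $e$, is the jet of a unique curve
$$\tau\mapsto p+\tau e+g(\tau)e^\perp,$$
where $g$ is a polynomial of degree at most $k$ with $g(0)=g'(0)=0$. For $y$ near $p$, let $S(z,y)$ be the jet of this curve at $\tau=\langle y-p,e\rangle$. This does not depend on the sign of $e$. Multiplying $\tau$ by a cutoff extends $S$ smoothly to all $y$. The filter is
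$$z_0=j^k(y_0),\qquad z_t=S(f_*z_{t-1},y_t).$$
It pushes its jet forward, then slides along it toward the observation. The unstable foliation is used only for the initialization.

Let $\tilde s_0$ be the intersection of the local unstable leaf of $y_0$ with the local stable leaf of $s_0$, and let $\tilde s_t=f^t\tilde s_0$. Then $d(\tilde s_t,s_t)\le C\theta^t\sigma$, so $d(y_t,\tilde s_t)\le C_0\sigma$.

Near $\tilde s_t$, use coordinates $(x,b)$ given by arclength along its unstable leaf and signed distance to that leaf. Rescale them by bounded factors coming from adapted norms. Then $f=(X,B)$ satisfies $B(x,0)=0$, and at the origin $|\partial_xX|\ge1$ and $|\partial_bB|\le\theta_1<1$.

Describe $z_t$ by its abscissa and by the derivatives $q_0,\dots,q_k$ of its graph there. For a large constant $A$, put
$$w=A\sigma,\qquad\|q\|=\max_iw^i|q_i| .$$
We prove by induction that, for small $\sigma$,
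$$d(\hat s_t,\tilde s_t)\le2C_0\sigma,\qquad\|q\|\le w^{k+1}.\tag{7}$$
This holds at $t=0$, where $q=0$. The constants $C$ in the induction step do not depend on $A$, provided $w$ is small.

*Pushing forward.* The new derivative $q_i'$ is a smooth function of $(x,q_0,\dots,q_i)$. It vanishes at $q=0$, where $\partial q_i'/\partial q_i=\partial_bB/(\partial_xX)^i$. By (7), all these arguments are $O(w)$. So for a fixed $\theta_2\in(\theta_1,1)$,
$$|q_i'|\le\theta_2|q_i|+C\sum_{j<i}|q_j|,\qquad\text{hence}\qquad\|q'\|\le(\theta_2+Cw)\,w^{k+1}.$$

*Sliding.* The abscissa moves by some $h$ with $|h|\le C\sigma$. The curve is a graph with bounded $(k+1)$-th derivative, so the new derivatives are
$$q_i''=\sum_{j=i}^kq_j'\,\frac{h^{j-i}}{(j-i)!}+O(|h|^{k+1-i}).$$
Therefore
$$\|q''\|\le\big(e^{C/A}(\theta_2+Cw)+C/A\big)\,w^{k+1}.$$
This is at most $w^{k+1}$ if $A$ is chosen large and then $\sigma$ small.

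*Position.* The pushed jet is based within $C\sigma$ of $\tilde s_{t+1}$, and satisfies $|q_0'|\le w^2$ and $|q_1'|\le w$. So its tangent line passes within $Cw^2$ of $\tilde s_{t+1}$. Up to $O(\sigma^2)$, the point $\hat s_{t+1}$ is the orthogonal projection of $y_{t+1}$ on this line. Hence $d(\hat s_{t+1},\tilde s_{t+1})\le C_0\sigma+Cw^2\le2C_0\sigma$.

This proves (7). The jets remain in a compact neighborhood of $j^k(M)$, so the filter tracks. Also $|D_{\tilde s_t}(\hat s_t)|\le Cw^{k+1}$. Since $d(\tilde s_t,s_t)\to0$ uniformly, we obtain (6).

### 5.2 The Linearizable Case

Suppose $\psi\circ f\circ\psi^{-1}=F$ is linear, with $\psi$ a smooth diffeomorphism. Let $\Pi^u$ be the projection on the unstable eigenline along the stable one. With a cutoff for large innovations, set
$$z_0=\psi(y_0),\qquad z_t=Fz_{t-1}+\Pi^u\big(\psi(y_t)-Fz_{t-1}\big),\qquad\hat s_t=\psi^{-1}(z_t).$$
The unstable component of $z_t-\psi(s_t)$ is that of $\psi(y_t)-\psi(s_t)$, which is $O(\sigma)$. Its stable component is $F^t$ applied to the initial stable error. Both remain $O(\sigma)$ under $F^{-j}$ for $0\le j\le t$. Hence the filter tracks, $H_t=t$, and $L_t\le C\sigma^2$. ∎

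## Appendix: Reminder on Anosov Maps

We use the following known facts about smooth area-preserving Anosov maps of the two-torus. A general reference is [KH95].

**(A1) Foliations.** The area is ergodic. The stable and unstable foliations are transverse, orientable and absolutely continuous. Their local leaves are smooth, and depend continuously on the point in the smooth topology. Each unstable leaf is dense and meets every stable arc.

**(A2) Backward orbits.** Put $r_\ell(x)=\|Df^{-\ell}|_{E^s(x)}\|^{-1}$. Then $r_\ell\le C\theta^\ell$, and $\ell^{-1}\ln r_\ell(x)\to-\lambda$ for almost every $x$. For each small enough $\delta$, there are $C,c>0$ such that:

- if $d(f^{-j}x,f^{-j}x')\le2\delta$ for $0\le j\le\ell$, then $|D_x(x')|\le Cr_\ell(x)$;
- if $d(x,x')\le c$ and $|D_x(x')|\le c\,r_\ell(x)$, then $d(f^{-j}x,f^{-j}x')\le\delta$ for $0\le j\le\ell$.

To see this, let $x''$ be the intersection of the local unstable leaf of $x$ with the local stable leaf of $x'$. The backward orbit of $x''$ approaches that of $x$ exponentially. The stable arc from $x''$ to $x'$ has length comparable to $|D_x(x')|$. By bounded distortion, $f^{-j}$ stretches it by a factor comparable to $1/r_j(x)$, as long as it remains short.

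**(A3) Linearization along stable leaves** ([KL91]; see also [EPZ23, §2.3]). Suppose $f$ preserves the stable orientation. There are smooth parameterizations $w_s\colon\mathbb R\to W^s(s)$, with $w_s(0)=s$ and $|w_s'(0)|=1$, such that $f(w_s(b))=w_{fs}(\rho_sb)$. They depend continuously on $s$ for smooth convergence on compact sets. If $s'\in W^s(s)$, then $w_{s'}^{-1}\circ w_s$ is affine.

**(A4) Twist.** Let $o$ be a periodic point, and take an iterate of $f$ that fixes $o$ with positive eigenvalues. By the Birkhoff normal form and the Sternberg–Chen theorem [KH95, §6.6], in suitable smooth local coordinates this iterate is
$$(x,b)\mapsto\big(xe^{A(xb)},\,be^{-A(xb)}\big),\qquad A(0)>0 .$$
We say that $o$ has *twist* if $A'(0)\ne0$. This is the nonvanishing of the Anosov cocycle over the orbit of $o$, and it persists under iteration. By the rigidity theorem of Hurder and Katok [HK90], which builds on work of Avez, $f$ is linearizable if no periodic point has twist.
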